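# SHARP THRESHOLDS FOR COPOSITIVE MATRICES WITH RANDOM EIGENVECTORS AND FOR ARBITRARY NONCONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix is copositive when a simplex determined by its eigenvectors avoids a cone determined by its eigenvalues. With more than one negative eigenvalue, this cone no longer splits into two convex pieces. This paper shows that random intersection problems of this kind have sharp thresholds without any convexity. Let an $n\times n$ matrix have arbitrary fixed eigenvalues and uniformly random eigenvectors. If it is copositive with probability at least $\varepsilon\in(0,\frac12]$, then replacing its $O(\sqrt{n\log(1/\varepsilon)})$ smallest eigenvalues by the largest one makes it copositive with probability at least $1-\varepsilon$. The same holds for every measurable property that is preserved by adding positive semidefinite matrices. Moreover, every measurable monotone property of a uniformly random subspace of $\mathbb{R}^n$ has a threshold of width $O(\sqrt n)$ in the dimension. This extends the known phase transition for a random subspace meeting a convex cone to all Borel cones. The order $\sqrt n$ is optimal. For the cone on which a quadratic form is nonpositive, the threshold is computed from the eigenvalues, up to an error of the same order.

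**Key words.** Copositive matrices, Sharp thresholds, Random subspaces, Nonconvex cones, Gaussian isoperimetry.

**AMS subject classifications.** 15B48, 15B52, 60D05, 52A22.

## 1. Introduction.

Denote by $\mathcal S$ the space of real symmetric matrices of order $n$. A matrix $A\in\mathcal S$ is copositive if its quadratic form is nonnegative on $\mathbb{R}^n_+$, and strictly copositive if the form is positive on $\mathbb{R}^n_+\setminus\{0\}$. Membership in the cone $\mathcal C$ of copositive matrices is co-NP-complete [14], and it is natural to ask how much the eigenvalues reveal about it.

Write $A=Q\Lambda Q^T$, where $\Lambda=\mathrm{Diag}(\lambda)$ with $\lambda_1\le\cdots\le\lambda_n$, and $Q$ is orthogonal with rows $q^1,\ldots,q^n$. Then

$$A\in\mathcal C\quad\Leftrightarrow\quad \mathrm{conv}\{q^1,\ldots,q^n\}\cap\{y\mid y^T\Lambda y<0\}=\emptyset. \tag{1.1}$$

Jargalsaikhan [10] used this description for indefinite matrices with exactly one positive or exactly one negative eigenvalue. In the second case, the cone

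$$\mathrm{Neg}(A):=\{y\in\mathbb{R}^n\mid y^T\Lambda y\le0\}$$

is a union of two convex cones, and two convex programs decide strict copositivity. As noted at the end of [10], this structure is lost when the negative eigenvalue is multiple. In the worst case the loss is decisive: Chen and Xia [4] proved that the problem is co-NP-complete with exactly two negative eigenvalues. We study what happens in random position.

For convex cones, random position is well understood. Amelunxen, Lotz, McCoy and Tropp [1] showed that a closed convex cone $N$ behaves like a subspace of a certain dimension $\delta(N)$. The probability that a random subspace of codimension $m$ shares a ray with $N$ falls from nearly one to nearly zero while $m=\delta(N)+O(\sqrt n)$. Refinements and extensions are given in [8], [13] and [15], where the two-sided statements again require convexity. Gordon's escape theorem [7] applies to every cone, but only gives a sufficient condition for missing it. That condition can be far from necessary, since a random hyperplane misses finitely many rays however large their Gaussian width is. To our knowledge, a threshold of width $O(\sqrt n)$ was not known for general cones.

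We show that monotonicity alone is enough.

**Definition 1.1.** A set $\mathcal K\subseteq\mathcal S$ is *upward closed* if $A\in\mathcal K$ and $B\succeq A$ imply $B\in\mathcal K$. For $\lambda\in\mathbb{R}^n$ and a uniformly distributed orthogonal matrix $Q$, we put

$$\pi_{\mathcal K}(\lambda):=\mathbb P\big(Q\,\mathrm{Diag}(\lambda)\,Q^T\in\mathcal K\big).$$

A family of subspaces of $\mathbb{R}^n$ is *hereditary* if it contains all subspaces of each of its members.

The cone $\mathcal C$ and its interior are upward closed. So is the cone of matrices that are copositive with respect to an arbitrary subset of $\mathbb{R}^n$. Further examples are the cone of sums of a positive semidefinite and a nonnegative matrix, and the sum-of-squares approximations of $\mathcal C$.

Let $\Phi$ be the standard normal distribution function, and let $s,t\ge0$. In Section 3, we prove that for every measurable upward closed $\mathcal K$ and every $\lambda$,

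$$\pi_{\mathcal K}(\lambda)\ge\Phi(-s)\quad\Rightarrow\quad\pi_{\mathcal K}(\lambda^+)\ge\Phi(t),$$

where $\lambda^+$ arises by replacing the $r\ge4(s+t)\sqrt n+2$ smallest entries of $\lambda$ by $\lambda_n$. Concentration of measure on the orthogonal group gives a threshold when *all* eigenvalues are raised by an amount of order $(\lambda_n-\lambda_1)/\sqrt n$. Here only $r$ of them change, and their sizes play no role. In particular, the result gives a threshold in the multiplicity of a negative eigenvalue.

In Section 4, we show that every measurable hereditary family has a threshold of width $O(\sqrt n)$. We prove a similar statement for a cone with independent Gaussian generators meeting an arbitrary Borel set. In Section 5, we locate the subspace threshold of $\mathrm{Neg}(A)$ for any number of negative eigenvalues.

The threshold results all come from one inequality, Theorem 2.4. It says that a Gaussian matrix can usually be moved into any set of moderate measure by changing its columns within a *random* subspace of dimension $O(\sqrt n)$.

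Several ideas in the proof have precedents. Thresholds are derived from isoperimetric inequalities in discrete probability, see e.g. [6]. Average projections are bounded below by capacities in [12]. Klartag and Regev [11] studied random subspaces through the spectrum of the spherical Radon transform. The use of rotation invariance for products of random matrices goes back to [5].

In what follows, sets are assumed to be universally measurable, which covers Borel sets and their projections. Gaussian vectors and matrices have independent standard normal entries, and $\gamma$ denotes their law. Random subspaces are uniformly distributed. We write $\varphi=\Phi'$ and $\psi=\varphi\circ\Phi^{-1}$. The function $\psi$ is concave on $[0,1]$, with $\psi(0)=\psi(1)=0$. The letter $C$ denotes absolute constants.

## 2. Corrections within a random subspace.

Let $X$ be a Gaussian $n\times m$ matrix, and let $g_1,g_2,\ldots$ be Gaussian vectors in $\mathbb{R}^n$, all independent. Put $W_r:=\mathrm{span}\{g_1,\ldots,g_r\}$. For a subspace $W\subseteq\mathbb{R}^n$, let $W^m$ be the space of $n\times m$ matrices whose columns lie in $W$. We begin with $r=2$.

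**Lemma 2.1.** *Let $n\ge3$, and let $P$ be the orthogonal projection onto $W_2^\perp$. For every integer $d\ge0$, the operator norm of $\mathbb E\,P^{\otimes d}$ is at most*

$$\kappa_d:=\frac{n-2}{n-2+d}.$$

*Proof.* The case $d=0$ is trivial, so let $d\geq 1$. For a unit vector $x$, the variable $\|Px\|^2$ has the beta distribution with parameters $\frac{n-2}2$ and $1$. Thus $\mathbb P(\|Px\|\le\rho)=\rho^{n-2}$ for $0\le\rho\le1$, and $\mathbb E\|Px\|^d=\kappa_d$.

Let $P_1,\ldots,P_k$ be independent copies of $P$. Conditioning on one factor after another gives $\mathbb E\|P_1\cdots P_kx\|^d=\kappa_d^k$. The operator $M=\mathbb E\,P^{\otimes d}$ is positive semidefinite, so

$$\|M\|^k\le\operatorname{tr}M^k=\mathbb E\,(\operatorname{tr}P_1\cdots P_k)^d\le\mathbb E\Big(\sum_{i=1}^n\|P_1\cdots P_ke_i\|\Big)^d\le n^d\kappa_d^k .$$

Take $k$-th roots and let $k\to\infty$. $\square$

**Proposition 2.2.** *Let $n\ge3$, and let $\mathcal E\subseteq\mathbb{R}^{n\times m}$ be $\sigma$-compact with $p:=\gamma(\mathcal E)\in(0,1)$. Then $p':=\mathbb P(X\in\mathcal E+W_2^m)$ satisfies*

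$$p'-p\ \ge\ \frac{\psi(p)}{\sqrt{n-2}}\cdot\frac{1-p'}{1-p}. \tag{2.1}$$

*Proof.* Write $W=W_2$. Let $G_W$ be the indicator function of $\mathcal E+W^m$, and let $f:=\mathbb E_W G_W$. Then

$$0\le f\le1,\qquad f=1\text{ on }\mathcal E,\qquad\int f\,d\gamma=p'.$$

We first show that averaging over $W$ gives $f$ a square integrable gradient.

We use the Hermite decomposition $L^2(\gamma)=\bigoplus_{d\ge0}\mathcal H_d$ and two standard facts about it, see [9]. First, if $f=\sum_d f_d$ and $\sum_d d\|f_d\|^2$ is finite, then $f$ has a weak gradient, and this sum equals $\int\|\nabla f\|^2d\gamma$. Second, identify $\mathcal H_d$ with the symmetric tensors of order $d$ over $\mathbb{R}^{n}\otimes\mathbb{R}^{m}$. Then the conditional expectation $\Pi_W$ given $PX$ preserves $\mathcal H_d$ and acts on it as $(P\otimes I_m)^{\otimes d}$.

By the second fact and Lemma 2.1,

$$\mathbb E_W\|\Pi_Wf_d\|^2=\langle f_d,(\mathbb E_W\Pi_W)f_d\rangle\le\kappa_d\|f_d\|^2 .$$

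The function $G_W$ depends only on $PX$, so each of its components $G_{W,d}$ is fixed by $\Pi_W$. Hence

$$\|f_d\|^2=\mathbb E_W\langle G_{W,d},\Pi_Wf_d\rangle\le\big(\mathbb E_W\|G_{W,d}\|^2\big)^{1/2}\kappa_d^{1/2}\|f_d\| .$$

This gives $(1+\frac d{n-2})\|f_d\|^2\le\mathbb E_W\|G_{W,d}\|^2$. Summing over $d$, we get

$$\int f^2d\gamma+\frac1{n-2}\int\|\nabla f\|^2d\gamma\ \le\ \mathbb E_W\|G_W\|^2=p'. \tag{2.2}$$

Since $f=1$ on $\mathcal E$, its gradient vanishes almost everywhere on $\mathcal E$. So (2.2) and the arithmetic-geometric mean inequality yield

$$p'-p\ \ge\ \int_{\mathcal E^c}\Big(f^2+\frac{\|\nabla f\|^2}{n-2}\Big)d\gamma\ \ge\ \frac1{\sqrt{n-2}}\int\|\nabla(f^2)\|\,d\gamma. \tag{2.3}$$

The Gaussian isoperimetric inequality [3], [18] states that a set of measure $v$ has Gaussian perimeter at least $\psi(v)$. Let $v(u):=\gamma(f^2>u)$ for $0<u<1$. We have $v(u)\ge p$, so concavity gives $\psi(v(u))\ge\psi(p)(1-v(u))/(1-p)$. By the coarea formula,

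$$\int\|\nabla(f^2)\|\,d\gamma\ \ge\ \int_0^1\psi(v(u))\,du\ \ge\ \frac{\psi(p)}{1-p}\Big(1-\int f^2d\gamma\Big)\ \ge\ \psi(p)\frac{1-p'}{1-p}.$$

Together with (2.3), this proves (2.1). $\square$

The bound (2.1) does not depend on $m$, which will allow us to iterate it. We first put it in a more convenient form.

**Lemma 2.3.** *Let $b\ge\sqrt3$, $|z|\le b/4$ and $p=\Phi(z)$. Then*

$$x:=\frac{\varphi(z)}{b\,p(1-p)}\le\frac54 .$$

*If $p'\in[p,1]$ and $p'-p\ge xp(1-p')$, then $p'\ge\Phi\big(z+\frac1{2b}\big)$.*

*Proof.* Let $\ell(z):=\log(\Phi(z)/\Phi(-z))$ and $H(z):=\varphi(z)/\Phi(-z)$. Then $bx=\ell'(z)=H(z)+H(-z)$. It is known [16] that $0<H'<1$. Hence $|\ell''|\le1$, and since $H(0)=\sqrt{2/\pi}$,

$$0.79\le\ell'(z)\le1.6+|z|.$$

Thus $x\le1.6/\sqrt3+1/4\le5/4$.

For the second claim, we may assume that $p'<1$. Let $h=1/(2b)<0.29$. Then

$$\ell(z+h)-\ell(z)\le h\ell'(z)+\frac{h^2}2\le1.2\,h\ell'(z)=0.6\,x\le\log(1+x),$$

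where the last inequality uses $x\le5/4$. On the other hand,

$$\ell(\Phi^{-1}(p'))-\ell(z)=\log\Big(1+\frac{p'-p}{p(1-p')}\Big)\ge\log(1+x).$$

Since $\ell$ is increasing, the claim follows. $\square$

Proposition 2.2 and Lemma 2.3 lead to the main inequality.

**Theorem 2.4.** *Let $s,t\ge0$, and let $\mathcal E\subseteq\mathbb{R}^{n\times m}$ satisfy $\gamma(\mathcal E)\ge\Phi(-s)$. If*

$$r\ge4(s+t)\sqrt n+2,$$

*then with probability at least $\Phi(t)$ there is a $Y\in\mathcal E$ such that all columns of $X-Y$ lie in $W_r$.*

*Proof.* If $r\ge n$, then $W_r=\mathbb{R}^n$ almost surely and there is nothing to prove. So let $r<n$, which implies $n\ge3$ and $s+t\le\sqrt n/4$. By inner regularity, we may assume that $\mathcal E$ is $\sigma$-compact.

We treat the vectors already drawn as additional columns. Define the $\sigma$-compact sets

$$\mathcal E_j:=\{(Y+GB,\ G)\mid Y\in\mathcal E,\ G\in\mathbb{R}^{n\times j},\ B\in\mathbb{R}^{j\times m}\}\subseteq\mathbb{R}^{n\times(m+j)}.$$

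Then $p_j:=\gamma(\mathcal E_j)=\mathbb P(X\in\mathcal E+W_j^m)$, and $p_j$ is nondecreasing in $j$.

Let $W=\mathrm{span}\{g_{j+1},g_{j+2}\}$, and suppose that $(X,g_1,\ldots,g_j)\in\mathcal E_j+W^{m+j}$. Then there are $Y\in\mathcal E$, $G$ and $B$ with $X\equiv Y+GB$ and $(g_1,\ldots,g_j)\equiv G$, column by column modulo $W$. Hence $X\equiv Y+(g_1,\ldots,g_j)B$, and so $X\in\mathcal E+W_{j+2}^m$.

Now assume that $p_j\ge\Phi(z)$ with $|z|\le\sqrt n/4$. Apply Proposition 2.2 to a $\sigma$-compact subset of $\mathcal E_j$ of measure exactly $\Phi(z)$, and then apply Lemma 2.3 with $b=\sqrt n$. We obtain

$$p_{j+2}\ge\Phi\Big(z+\frac1{2\sqrt n}\Big).$$

Starting from $j=0$ and $z=-s$, we reach $z\ge t$ after $\lceil2(s+t)\sqrt n\,\rceil$ such steps. They use at most $r$ vectors. $\square$

**Example 2.5.** Let $m=1$ and $\mathcal E=\{x\mid\|x\|^2\le\rho\}$. The probability in Theorem 2.4 equals $\mathbb P(\chi^2_{n-r}\le\rho)$. By the central limit theorem, the constant $4$ cannot be replaced by any number below $\sqrt2$.

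The theorem fails for random *coordinate* subspaces of dimension $r$. For these, the set $\mathcal E=\{x\mid x_1\ge0\}$ gives only the probability $\frac12+\frac r{2n}$.

## 3. Copositive matrices with prescribed eigenvalues.

In this section, the entries of $\lambda$ and $\mu$ are in nondecreasing order. We apply Theorem 2.4 to a Gaussian matrix that generates the eigenvectors.

**Theorem 3.1.** *Let $\mathcal K\subseteq\mathcal S$ be upward closed, let $s,t\ge0$, and let $r\ge4(s+t)\sqrt n+2$ be an integer. Suppose that*

$$\mu_i\ge\lambda_{\min\{i+r,\,n\}}\quad\text{for all }i=1,\ldots,n. \tag{3.1}$$

*If $\pi_{\mathcal K}(\lambda)\ge\Phi(-s)$, then $\pi_{\mathcal K}(\mu)\ge\Phi(t)$.*

*Proof.* For a nonsingular $Y\in\mathbb{R}^{n\times n}$, let $P_i(Y)$ be the orthogonal projection onto the span of its first $i$ columns. Put $P_i(Y)=I$ for $i\ge n$, and define

$$A(\lambda,Y):=\lambda_1I+\sum_{i=1}^{n-1}(\lambda_{n-i+1}-\lambda_{n-i})P_i(Y).$$

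The $j$-th Gram-Schmidt vector of $Y$ is an eigenvector of $A(\lambda,Y)$ with eigenvalue $\lambda_{n-j+1}$. If $Y$ is Gaussian, these vectors form a uniformly distributed orthonormal basis. So the set

$$\mathcal E:=\{Y\text{ nonsingular}\mid A(\lambda,Y)\in\mathcal K\}$$

has measure $\pi_{\mathcal K}(\lambda)$.

Let $Z$ consist of the first $n$ columns of $(g_1,\ldots,g_r,X)$. It is a Gaussian matrix, and hence almost surely nonsingular. By Theorem 2.4, with probability at least $\Phi(t)$ there is a $Y\in\mathcal E$ with $X-Y\in W_r^n$.

In that event, the first $i$ columns of $Y$ lie in the span of $g_1,\ldots,g_r$ and the first $i$ columns of $X$. Therefore $P_i(Y)\preceq P_{i+r}(Z)$ for every $i$, and

$$A(\lambda,Y)\ \preceq\ \lambda_1I+\sum_{i=1}^{n-1}(\lambda_{n-i+1}-\lambda_{n-i})P_{i+r}(Z).$$

On the $j$-th Gram-Schmidt vector of $Z$, the right-hand side has the eigenvalue $\lambda_{\min\{n-j+1+r,\,n\}}$. By (3.1), this is at most $\mu_{n-j+1}$. Thus $A(\lambda,Y)\preceq A(\mu,Z)$, and so $A(\mu,Z)\in\mathcal K$. The last event has probability $\pi_{\mathcal K}(\mu)$. $\square$

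It follows that, after changing $O(\sqrt n)$ eigenvalues, any spectrum decides membership in $\mathcal K$ for most choices of eigenvectors.

**Corollary 3.2.** *Let $\mathcal K$ be upward closed, let $t\ge0$, and let $r$ be an integer with $4t\sqrt n+2\le r\le n$. Form $\lambda^+$ by replacing the $r$ smallest entries of $\lambda$ by $\lambda_n$. Form $\lambda^-$ by replacing the $r$ largest entries by $\lambda_1$.*

*(a) If $\pi_{\mathcal K}(\lambda)\ge\frac12$, then $\pi_{\mathcal K}(\lambda^+)\ge1-\frac12e^{-t^2/2}$.*

*(b) If $\pi_{\mathcal K}(\lambda)<\frac12$, then $\pi_{\mathcal K}(\lambda^-)\le\frac12e^{-t^2/2}$.*

*Proof.* After sorting, both pairs $(\lambda,\lambda^+)$ and $(\lambda^-,\lambda)$ satisfy (3.1). Apply Theorem 3.1 to the first pair with parameters $(0,t)$, and its contrapositive to the second pair with parameters $(t,0)$. Finally, use $\Phi(-t)\le\frac12e^{-t^2/2}$. $\square$

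The order $\sqrt n$ is needed for the copositive cone itself.

**Example 3.3.** Let $\lambda$ have $k$ entries equal to $-a<0$ and $n-k$ entries equal to $1$. As $a\downarrow0$, the number $\pi_{\mathcal C}(\lambda)$ tends to the probability that a random $k$-dimensional subspace meets $\mathbb{R}^n_+$ only at the origin. By Wendel's theorem [19], this probability is

$$2^{1-n}\sum_{i\ge k}\binom{n-1}{i}.$$

For fixed $s$ and $t$, raising it from $\Phi(-s)$ to $\Phi(t)$ requires lowering $k$ by $(\frac12+o(1))(s+t)\sqrt n$.

## 4. Arbitrary nonconvex cones.

We now apply Theorem 2.4 with the roles of rows and columns exchanged. The resulting bound does not depend on the order of the matrices.

**Proposition 4.1.** *Let $\mathcal D\subseteq\mathcal S$ be a set of positive semidefinite matrices such that $0\preceq B\preceq B'$ and $B'\in\mathcal D$ imply $B\in\mathcal D$. Put*

$$q_k:=\mathbb P(g_1g_1^T+\cdots+g_kg_k^T\in\mathcal D).$$

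*Let $s,t\ge0$ and $0\le j\le k-4(s+t)\sqrt k-2$. If $q_k\ge\Phi(-s)$, then $q_j\ge\Phi(t)$.*

*Proof.* Apply Theorem 2.4 in $\mathbb{R}^{k\times n}$ to $\mathcal E=\{Y\mid Y^TY\in\mathcal D\}$, with $r=k-j$. Let the columns of $U\in\mathbb{R}^{k\times j}$ be an orthonormal basis of $W_r^\perp\subseteq\mathbb{R}^k$, chosen independently of $X$. Then $U^TX$ is a Gaussian $j\times n$ matrix. With probability at least $\Phi(t)$, it equals $U^TY$ for some $Y\in\mathcal E$. In that event,

$$(U^TX)^T(U^TX)=Y^TUU^TY\preceq Y^TY,$$

so the left-hand side belongs to $\mathcal D$. $\square$

For example, fix any $A\in\mathcal S$ and take $\mathcal D=\{B\succeq0\mid A+B\notin\mathcal C\}$. Then the number of terms $g_ig_i^T$ that must be added to make $A$ copositive has fluctuations of order at most $\sqrt{k+1}$, where $k$ is its median.

**Theorem 4.2.** *Let $\mathcal F$ be a hereditary family of subspaces of $\mathbb{R}^n$, and let $q_k$ be the probability that a random $k$-dimensional subspace belongs to $\mathcal F$. Let $s,t\ge0$ and $0\le j<k\le n$. If*

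$$k-j\ \ge\ 4(s+t)\sqrt{\min\{k,\,n-j\}}+2,$$

*then $q_j\ge\Phi(t)$ or $q_k\le\Phi(-s)$.*

*Proof.* Suppose first that $k\le n-j$. If $0\preceq B\preceq B'$, then the range of $B$ is contained in the range of $B'$. So Proposition 4.1 applies to $\mathcal D=\{B\succeq0\mid\operatorname{range}B\in\mathcal F\}$ and gives the claim.

Suppose now that $n-j<k$. The family $\{L^\perp\mid L\notin\mathcal F\}$ is hereditary, and its probabilities are $q'_i=1-q_{n-i}$. Apply the first case to this family, with dimensions $n-k<n-j$ and with $s$ and $t$ exchanged. We get $1-q_k\ge\Phi(s)$ or $1-q_j\le\Phi(-t)$, as required. $\square$

For a Borel set $N\subseteq\mathbb{R}^n\setminus\{0\}$, define

$$\tau(N):=\min\{m\ge0\mid\text{no }x\in N\text{ satisfies }g_1^Tx=\cdots=g_m^Tx=0\}.$$

If $N\cup\{0\}$ is a subspace, then $\tau(N)$ is almost surely its dimension. The next result says that every cone has such a dimension, up to an error of square root size.

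**Corollary 4.3.** *Let $N\subseteq\mathbb{R}^n\setminus\{0\}$ be a Borel set. Let $d$ be the least integer with $\mathbb P(\tau(N)\le d)\ge\frac12$, and put $\omega:=\min\{d,n-d\}+1$. For every $t>0$ and every integer $r\ge8t\sqrt\omega+16t^2+4$,*

$$\mathbb P\big(|\tau(N)-d|>r\big)\le e^{-t^2/2}.$$

*Proof.* Let $\mathcal F$ consist of the subspaces disjoint from $N$, so that $\mathbb P(\tau(N)\le m)=q_{n-m}$. Put $k_0=n-d$. From $4t\sqrt r\le r/2+8t^2$, we get $r\ge4t\sqrt{\omega+r}+2$.

If $k_0-r\ge0$, apply Theorem 4.2 to the dimensions $k_0-r<k_0$, with parameters $(\epsilon,t-\epsilon)$. Since $q_{k_0}\ge\frac12>\Phi(-\epsilon)$, letting $\epsilon\downarrow0$ gives

$$\mathbb P(\tau(N)>d+r)=1-q_{k_0-r}\le\Phi(-t).$$

If $k_0+1+r\le n$, apply it to the dimensions $k_0+1<k_0+1+r$, with parameters $(t,0)$. Since $q_{k_0+1}<\frac12$, we get

$$\mathbb P(\tau(N)<d-r)=q_{k_0+1+r}\le\Phi(-t).$$

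In the remaining cases the corresponding probability is zero. $\square$

Taking $N=\{x\in\mathbb{R}^n_+\mid x^TAx<0\}$, we obtain a sharp threshold for copositivity under random linear equations. This holds for every $A\in\mathcal S$, and equally for forms of higher degree. Another choice of $N$ is the set of vectors that violate the null space condition for uniform sparse recovery by $\ell_p$ minimization, $0<p\le1$.

In (1.1), the set to be avoided is met by a simplex rather than by a subspace. There is a version of our result for this situation when the vertices are independent Gaussian vectors.

**Theorem 4.4.** *Let $n\ge3$, let $N\subseteq\mathbb{R}^n$ be a Borel set, and let $p_k$ be the probability that the convex cone generated by $g_1,\ldots,g_k$ meets $N$. Let $k\geq1$, $0\le s,t\le\sqrt n/4$ and $r\ge36(s+t)\sqrt n+2$. If $p_k\ge\Phi(-s)$, then $p_{k+r}\ge\Phi(t)$.*

*Proof.* Suppose that $p_k\ge p=\Phi(z)$ with $|z|\le\sqrt n/4$. Choose a $\sigma$-compact set $\mathcal E\subseteq\mathbb{R}^{n\times k}$ of measure $p$ such that $Y\mathbb{R}^k_+$ meets $N$ for every $Y\in\mathcal E$. Let $p'=\mathbb P(X\in\mathcal E+W_2^k)$, and let $x$ be as in Lemma 2.3 with $b=\sqrt n$. By (2.1), we have $p'-p\ge xp(1-p')$, and hence

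$$p'-p\ \ge\ \frac{xp(1-p)}{1+xp}\ \ge\ \frac{4\varphi(z)}{9\sqrt n}.$$

If $X\in\mathcal E+W_2^k$, then $X\mathbb{R}^k_++W_2$ meets $N$. So for at least one of the four choices of signs, the cone generated by the columns of $(X,\pm g_1,\pm g_2)$ meets $N$. If $X\in\mathcal E$, all four choices work. The four matrices are Gaussian, and therefore

$$p_{k+2}\ \ge\ p+\frac{p'-p}4\ \ge\ p+\frac{\varphi(z)}{9\sqrt n}.$$

Lemma 2.3 with $b=9\sqrt n$ gives $p_{k+2}\ge\Phi(z+1/(18\sqrt n))$. Starting from $z=-s$, repeat this step $\lceil18(s+t)\sqrt n\,\rceil$ times. $\square$

For $N=\{y\mid y^TAy<0\}$, the number $1-p_k$ is the probability that the $k\times k$ matrix $(g_i^TAg_j)$ is copositive.

## 5. The cone Neg(A) with any number of negative eigenvalues.

We now locate the threshold of Corollary 4.3 for $\mathrm{Neg}(A)$. Let $\tau(A)$ be the least $m$ such that $A$ is positive definite on $W_m^\perp$. By rotation invariance, it has the same law as $\tau(\mathrm{Neg}(A)\setminus\{0\})$. Define

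$$\nu(A):=\inf\big\{\operatorname{tr}(I+\theta A)^{-1}\ \big|\ \theta\ge0,\ I+\theta A\succ0\big\}. \tag{5.1}$$

We have $\nu(A)=0$ if $A$ is positive definite, and $\nu(A)\ge1$ otherwise.

Formula (5.1) is the finite counterpart of the description of limiting spectral supports by Silverstein and Choi [17]. Following a resolvent through rank-one steps is in the spirit of the barrier method of [2]. Our estimates hold uniformly over all spectra.

**Proposition 5.1.** *Let $A$ be indefinite with $\operatorname{tr}A>0$, and put $\nu=\nu(A)$. Let $A'$ be the compression of $A$ to $u^\perp$, where $u$ is Gaussian. There is an absolute constant $C_0$ such that $\Delta:=\nu-\nu(A')$ satisfies*

$$\Big(1+\frac2{\sqrt\nu}\Big)^{-1}\le\ \mathbb E\,\Delta\ \le\ 1+\frac{C_0}{\sqrt\nu}.$$

*Proof.* The function in (5.1) has a negative derivative at $0$ and tends to infinity at the other end of its domain. So it has a minimizer $\theta>0$. In an eigenbasis, write $R:=(I+\theta A)^{-1}=\mathrm{Diag}(\sigma_1,\ldots,\sigma_n)$. Stationarity means $\operatorname{tr}(AR^2)=0$, that is,

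$$\sum_i\sigma_i=\sum_i\sigma_i^2=\nu. \tag{5.2}$$

In particular, $0<\sigma_i\le\sqrt\nu$. Put

$$a_i:=\sigma_i-1,\qquad S:=\sum_i\sigma_iu_i^2,\qquad w_i:=\frac{\sigma_iu_i^2}S,\qquad\bar a:=\sum_iw_ia_i .$$

The matrix $R':=R-Ruu^TR/S$ annihilates $u$, and on $u^\perp$ it is the inverse of $I+\theta A'$. Its trace is $\nu-\sum_i\sigma_iw_i=\nu-1-\bar a$. Since $\nu(A')\le\operatorname{tr}R'$, the Cauchy-Schwarz inequality gives

$$\mathbb E\,\Delta\ \ge\ \sum_i\sigma_i^2\,\mathbb E\frac{u_i^2}S\ \ge\ \sum_i\frac{\sigma_i^2}{\mathbb E(u_i^2S)}=\sum_i\frac{\sigma_i^2}{\nu+2\sigma_i}\ \ge\ \frac\nu{\nu+2\sqrt\nu}.$$

This is the lower bound. For the upper bound we may assume that $\nu$ exceeds a large absolute constant, because $\Delta\le\nu$.

Let $Y$ be an $n\times n$ matrix with columns in $u^\perp$ and $\operatorname{tr}(Y^TAY)=0$. Let $B=I+\theta'A'\succ0$ on $u^\perp$, and let $P$ be the orthogonal projection onto $u^\perp$. Expanding $\|B^{1/2}Y-B^{-1/2}P\|_F^2\ge0$ gives $\operatorname{tr}B^{-1}\ge2\operatorname{tr}Y-\operatorname{tr}(Y^TBY)$. The last trace does not depend on $\theta'$, so

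$$\nu(A')\ge2\operatorname{tr}Y-\operatorname{tr}(Y^TR^{-1}Y).$$

We take $Y=R'\,\mathrm{Diag}(d_1,\ldots,d_n)$. Using $R'R^{-1}R'=R'$ and $R'_{ii}=\sigma_i(1-w_i)\le\sigma_i$, we obtain

$$\Delta\le1+\bar a+\sum_i\sigma_i(d_i-1)^2\quad\text{whenever}\quad\sum_id_i^2\beta_i=0, \tag{5.3}$$

where

$$\beta_i:=-\theta(R'AR')_{ii}=\big((R')^2-R'\big)_{ii}=\sigma_i\big(a_i(1-2w_i)+w_i\bar a\big).$$

By (5.2), we have $\beta:=\sum_i\beta_i=-\bar a+\bar a^2-2\sum_iw_ia_i^2$. Since $\bar a^2\le\sum_iw_ia_i^2$, it follows that

$$\beta\le-\bar a\qquad\text{and}\qquad|\beta|\le\sum_iw_i(|a_i|+2a_i^2). \tag{5.4}$$

To choose the $d_i$, let $J:=\{i\mid a_i>0\}$. Then $1\le|J|\le\nu$, and $|a_i|<1$ for $i\notin J$. Put

$$\alpha:=\sum_{i\in J}\sigma_ia_i=\sum_{i\notin J}\sigma_i|a_i|,\qquad c:=\sum_{i\in J}\sigma_ia_i^2,\qquad\eta:=\frac1\alpha\sum_{i\notin J}\sigma_i|a_i|u_i^2 .$$

From (5.2) and Cauchy-Schwarz,

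$$\alpha\le\nu,\qquad\alpha^2\le\nu c,\qquad c\le\nu^{3/2},\qquad a_i\le\sqrt c\ \text{ for }i\in J. \tag{5.5}$$

Let $\Omega$ be the event that $S\ge\nu/2$, $\eta\le\nu^{1/8}$, and $u_i^2\le\nu^{1/8}$ for all $i\in J$. By (5.2),

$$\mathbb E\,e^{-S/4}=\prod_i(1+\sigma_i/2)^{-1/2}\le e^{-3\nu/16}.$$

Since $\eta$ is a convex combination of the $u_i^2$, we also have $\mathbb E\,e^{\eta/4}\le\mathbb E\,e^{u_1^2/4}=\sqrt2$. Markov's inequality now gives

$$\mathbb P(\Omega^c)\le e^{-\nu/16}+\sqrt2\,(\nu+1)e^{-\nu^{1/8}/4}\le C\nu^{-2}.$$

On $\Omega$, we have $w_i\le2\nu^{-3/8}$ for $i\in J$, and $-\bar a\le\alpha\eta/S\le2\alpha\nu^{-7/8}$. So for large $\nu$, by (5.5),

$$\tilde c:=\sum_{i\in J}a_i\beta_i\ \ge\ c(1-4\nu^{-3/8})-4\alpha^2\nu^{-5/4}\ \ge\ \frac c2 .$$

By (5.4) and (5.5), we have $\beta a_i/\tilde c\le4\nu^{-3/8}\le1$ for $i\in J$. We can therefore set $d_i=(1-\beta a_i/\tilde c)^{1/2}$ for $i\in J$, and $d_i=1$ otherwise. Then $\sum_id_i^2\beta_i=0$. As $|d_i-1|\le|d_i^2-1|$, inequality (5.3) gives

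$$\Delta\le1+\bar a+\frac{4\beta^2}c\quad\text{on }\Omega. \tag{5.6}$$

It remains to take expectations. On $\Omega$, (5.4) gives $|\beta|\le\frac2\nu\sum_i\sigma_i(|a_i|+2a_i^2)u_i^2$. The coefficients of the $u_i^2$ in this sum add up to at most $4\alpha+2c$. Hence, by (5.5),

$$\mathbb E\Big(\frac{4\beta^2}c\mathbf 1_\Omega\Big)\le\frac{48(4\alpha+2c)^2}{\nu^2c}\le\frac C{\sqrt\nu}.$$

Next, $T:=\sum_i\sigma_ia_iu_i^2$ has mean zero and $\mathbb E\,T^2\le8\alpha^2\le8\nu^2$, while $\mathbb E(S-\nu)^2=2\nu$. Writing $\bar a=T/\nu+T(\nu-S)/(\nu S)$, we get

$$\mathbb E(\bar a\mathbf 1_\Omega)\le\sqrt{8\,\mathbb P(\Omega^c)}+\frac8{\sqrt\nu}\le\frac C{\sqrt\nu}.$$

Finally, $\mathbb E(\Delta\mathbf 1_{\Omega^c})\le\nu\,\mathbb P(\Omega^c)\le C/\nu$. These three estimates and (5.6) prove the upper bound. $\square$

Proposition 5.1 controls the mean of $\tau(A)$, and Corollary 4.3 supplies the concentration.

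**Theorem 5.2.** *There is an absolute constant $C$ such that for every $A\in\mathcal S$ and every $t\ge1$,*

$$\mathbb P\Big(|\tau(A)-\nu(A)|>C\big(t\sqrt{\nu(A)}+t^2\big)\Big)\le e^{-t^2/2}.$$

*Proof.* Put $\nu=\nu(A)$, $F(x):=(\max\{\sqrt x-C_0,0\})^2$ and $G(x):=x+4\sqrt x$. The function $F$ is convex, and $G$ is concave. We show by induction on $n$ that

$$F(\nu)\le\mathbb E\,\tau(A)\le G(\nu). \tag{5.7}$$

If $A$ is positive semidefinite, then $\tau(A)=\nu=\dim\ker A$ almost surely. If $A$ is a negative multiple of $I$, then $\tau(A)=\nu=n$ almost surely. These cases include $n=1$.

Let $A$ be indefinite with positive trace, and take $u=g_1$. Then $\mathbb E\,\tau(A)=1+\mathbb E\,\tau(A')$. By the tangent line inequalities and Proposition 5.1,

$$\mathbb E\,F(\nu(A'))\ge F(\nu)-F'(\nu)\,\mathbb E\Delta\ge F(\nu)-1,$$

$$\mathbb E\,G(\nu(A'))\le G(\nu)-G'(\nu)\,\mathbb E\Delta\le G(\nu)-1 .$$

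So (5.7) follows from the induction hypothesis.

In the remaining case, $\operatorname{tr}A\le0$ and $A$ is not a multiple of $I$. We use the inequality

$$\operatorname{tr}(I+\theta B)^{-1}\ge\frac{n^2}{n+\theta\operatorname{tr}B}\qquad\text{for }I+\theta B\succ0. \tag{5.8}$$

It shows that $\nu=n$, so the upper bound in (5.7) is clear. Let $B=A+\rho I$, where $\rho$ decreases to $-\operatorname{tr}A/n$. Near the limit, $B$ is indefinite, its trace is positive and tends to zero, and its admissible values of $\theta$ stay bounded. Hence $\nu(B)\to n$ by (5.8). Since $\tau(A)\ge\tau(B)$, the previous case gives the lower bound. This proves (5.7).

If $\nu=0$, then $\tau(A)=0$. Otherwise $\nu\ge1$, and (5.7) gives $|\mathbb E\,\tau(A)-\nu|\le C\sqrt\nu$. Integrating the bound of Corollary 4.3 gives $|\mathbb E\,\tau(A)-d|\le C\sqrt{d+1}$ for the median $d$. Together these imply $d\le C\nu$ and $|d-\nu|\le C\sqrt\nu$. The theorem now follows from Corollary 4.3. $\square$

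**Example 5.3.** Let $A$ have the eigenvalue $-a<0$ with multiplicity $k\ge1$ and the eigenvalue $1$ with multiplicity $n-k$, where $ka\le n-k$. Minimizing $k/(1-a\theta)+(n-k)/(1+\theta)$ gives

$$\nu(A)=\frac{\big(\sqrt k+\sqrt{a(n-k)}\big)^2}{1+a}.$$

For $k=1$, this is $na/(1+a)+O(\sqrt n)$. It agrees with the value given by [1] for each of the two circular cones that form $\mathrm{Neg}(A)$. For $a=1$ and $k=n/10$, we get $\nu(A)=0.8\,n$. So one tenth of the eigenvalues are negative, but $0.8\,n+O(\sqrt n)$ random equations are needed to remove all negative directions.

## 6. Conclusion.

The convex structure available for a single negative eigenvalue is not needed for a sharp threshold. With uniformly random eigenvectors, copositivity passes from unlikely to likely when $O(\sqrt n)$ eigenvalues are raised, and so does every other upward closed property. With respect to random subspaces, every Borel cone has a dimension that is well defined up to $O(\sqrt n)$. For $\mathrm{Neg}(A)$, this dimension is given by (5.1).

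These statements concern random position and do not decide copositivity of a given matrix. The theorems of Sections 3 and 4 bound the width of a threshold but do not locate it. We do not know the best constant in Theorem 2.4, which lies between $\sqrt2$ and $4$.

## REFERENCES

[1] D. Amelunxen, M. Lotz, M.B. McCoy, and J.A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

[2] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[3] C. Borell. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[4] Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. Preprint, arXiv:2612.16731, 2026.

[5] J.E. Cohen and C.M. Newman. The stability of large random matrices and their products. *Annals of Probability*, 12:283–310, 1984.

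[6] E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proceedings of the American Mathematical Society*, 124:2993–3002, 1996.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer, Berlin, 84–106, 1988.

[8] Q. Han and H. Ren. Gaussian random projections of convex cones: Approximate kinematic formulae and applications. Preprint, arXiv:2212.05545, 2022.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge, 1997.

[10] B. Jargalsaikhan. Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electronic Journal of Linear Algebra*, 26:754–761, 2013.

[11] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In: *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 31–40, 2011.

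[12] P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana University Mathematics Journal*, 39:185–198, 1990.

[13] M.B. McCoy and J.A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete and Computational Geometry*, 51:926–963, 2014.

[14] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

[15] S. Oymak and J.A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7:337–446, 2018.

[16] M.R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24:130–132, 1953.

[17] J.W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54:295–309, 1995.

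[18] V.N. Sudakov and B.S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18, 1978.

[19] J.G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
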